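# Error Feedback for Constant-Error Simulation of Random Walks on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rotor-router reproduces the expected behavior of a random walk up to a constant number of chips per vertex on $\mathbb Z^d$, but its error is unbounded on trees. This paper determines what can be achieved on arbitrary graphs by deterministic rules in which a vertex observes only its own load. We regard chip routing as a quantized graph filter and feed the rounding errors back locally. For the lazy walk, two stored remainders per vertex ensure that no load ever exceeds its expectation by more than $28$ times the degree. If every load starts at $12$ times the degree or more, the two-sided error is at most $8$ times the degree, on every graph and at all times. The method extends to non-lazy walks and nonreversible chains. Two lower bounds hold for all such rules. With a background load, the optimal error for maximum degree $\Delta$ is $\Theta(\Delta)$ for the lazy walk and $\Theta(\Delta^2)$ for the simple walk. Without one, every rule suffers a deficit of order $\sqrt t$ on some tree of maximum degree four.

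## I. Introduction

Deterministic random walks move indivisible chips over a graph so that their numbers follow the expected occupation of independent random walkers. They arise in derandomization [2], [7] and in distributed load balancing [4]–[6]. The basic result, due to Cooper and Spencer [2], concerns the rotor-router, in which each vertex serves its neighbors in cyclic order. On $\mathbb Z^d$, with all chips starting in one parity class, its error at every vertex and time is bounded by a constant depending only on $d$.

This guarantee relies on the geometry of the lattice. On a regular tree, rounding errors made at different vertices can reach one vertex simultaneously and produce an excess of order $\sqrt t$ after $t$ steps [3]. The known bounds for general finite graphs grow with the size or the mixing time. This leaves the question of whether *any* deterministic local rule simulates the random walk with constant error on all graphs of bounded degree.

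This paper answers that question for rules that, like the rotor-router, observe only their own load. The starting point is the error feedback framework of Zheng, Liu, Lou, Vlaski and Al-Naffouri [1]. There, a graph filter is viewed as a state-space system with round-off noise. Each node reinjects its own quantization error, with weights chosen against the noise gain of the entire recursion. We apply this principle to the worst-case gain in place of the mean-square gain. A fixed feedback filter then turns out to have bounded gain on all graphs simultaneously.

### A. Related Works

*1) Deterministic random walks:* Cooper, Doerr, Friedrich and Spencer [3] showed that the rotor-router has excess $\Omega(\sqrt{\Delta t})$ on the $\Delta$-regular tree. For a finite reversible chain with stationary distribution $\pi$ and mixing time $t^*$, Shiraga, Yamauchi, Kijima and Yamashita [7] obtained error $6t^*\Delta\pi_v/\pi_{\min}$ at vertex $v$. For lazy chains, they later reduced the factor $t^*$ to $O(\sqrt{t^*\log t^*})$ [8]. They also proved an $\ell_1$ bound equal to this factor times the number of edges, and left the gap to their lower bounds open.

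*2) Discrete diffusion:* On $N$ vertices with spectral gap $\mu$, Rabani, Sinclair and Wanka [4] bounded the deviation from continuous diffusion by $O(\Delta\log N/\mu)$. Keeping accumulated rounding errors bounded gives $O(1)$ on tori and $O(\log^{3/2}N)$ on hypercubes [5]. On regular graphs it gives discrepancy $O(\Delta\min\{\sqrt{\log N/\mu},\sqrt N\})$ [6]. Randomized rounding gives $O(\sqrt{\Delta\log N})$ with high probability [9], [10]. Deviation $O(\Delta)$ is attained in [11], given sufficient initial load. That method, however, runs the real-valued process alongside the chips and requires additional communication.

*3) Error feedback:* The framework of [1] optimizes diagonal feedback for independent noise on a given graph, and does not treat integer-valued states or worst-case errors. Shaping an error by a high-order difference is classical in $\Sigma\Delta$ modulation [12], where a decoder supplies the low-pass filter. Here that filter must be the random walk itself, on an unknown graph. The analyses in [6], [8] can be read as the first-order case, for which the resulting series diverges.

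### B. Paper Contributions

1. We give a finite-state rule for the lazy walk whose excess is $O(d_v)$ at a vertex of degree $d_v$, from every initial configuration. With a background of $12d_v$ chips, its two-sided error is $O(d_v)$ as well (Theorem 1).
2. We extend the construction to the simple walk and to general Markov chains, with no dependence on the mixing time (Theorem 2).
3. We prove that the dependence on the degree is optimal among all rules (Theorem 3), and that no rule has bounded deficit without a background (Theorem 4).

### C. Organization and Notation

Section II sets up the model. Section III constructs the routers, and Section IV gives the lower bounds. Section V presents two applications, and Section VI concludes. The longer proofs are in the Appendix.

Vectors and matrices are bold, and $x(v)$ is an entry of $\mathbf x$. Vector inequalities are entrywise, and $\mathbf 1$ is the all-one vector. We write $\nabla_m a_t=a_t-a_{t-m}$ and $\nabla=\nabla_1$. Stored errors and noise sequences are zero at negative times.

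## II. State-Space Recursion of Random Walks and Chip Routing

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite or countable simple graph with degrees $1\le d_v<\infty$. Let $\mathbf Q$ be the transition matrix of the simple random walk, and put
$$\mathbf P_\theta=\theta\mathbf I+(1-\theta)\mathbf Q,\qquad 0\le\theta\le\tfrac12 .$$
The *simple* walk is $\theta=0$ and the *lazy* walk is $\theta=\frac12$. If chips start from $\mathbf x_0\in\mathbb Z_{\ge0}^{\mathcal V}$ and move independently according to a transition matrix $\mathbf P$, their expected configuration obeys
$$\boldsymbol\xi_{t+1}=\mathbf P^\top\boldsymbol\xi_t,\qquad \boldsymbol\xi_0=\mathbf x_0. \tag{1}$$

**Definition 1 (Router).** A *port numbering* labels the edges at each vertex $v$ by $1,\dots,d_v$. A *router* maps the degree $d_v$ and the load history $x_0(v),\dots,x_t(v)$ to $d_v$ nonnegative integers with sum at most $x_t(v)$. In step $t$, every vertex sends these numbers of chips through its ports and keeps the rest, which produces $\mathbf x_{t+1}$.

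The rotor-router is an example, with the order and initial position of the rotors encoded in the port numbering. As in [2], guarantees must hold for every port numbering. We call $x_t(v)-\xi_t(v)$ the *excess*, its negative the *deficit*, and its modulus the *error*.

**Definition 2 (Dense configuration).** A configuration is *$B$-dense* if $x_0(v)\ge Bd_v$ for every $v$.

**Remark 1 (Simulation with a reserve).** The degree vector is invariant under $\mathbf P_\theta^\top$. A guarantee for $B$-dense configurations therefore applies to every configuration, provided that $Bd_v$ chips are added at the start and subtracted at readout. The same device is used in [5] to avoid negative loads.

## III. Noise Analysis and Error Feedback for Chip Routing

For each router, we derive a noise propagation model, bound its gain, and then account for vertices that hold too few chips to apply the feedback. The gains rest on a smoothing estimate of a classical type (see [13] for $k=1$), which we prove with explicit constants.

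**Lemma 1 (Decay of differences).** *Let $\mathbf R$ be a linear operator on a normed space with $\|\mathbf R\|\le1$. Let $\mathbf M=\alpha\mathbf I+(1-\alpha)\mathbf R$ with $0<\alpha<1$. For $1\le k\le n$,*
$$\big\|(\mathbf I-\mathbf M)^k\mathbf M^{n-k}\big\|\le\Big(\frac{1-\alpha}{\alpha}\Big)^{k/2}\binom nk^{-1/2}. \tag{2}$$

*Proof.* See Appendix A. ∎

The right side of (2) is summable in $n$ exactly when $k\ge3$. Both routers are therefore designed to produce three differences.

### A. Error Feedback on the Lazy Walk

Each vertex stores two remainders in $\{0,\dots,2d_v-1\}$. It is *active* in step $t$ if $x_t(v)\ge4d_v$, and *idle* otherwise. An active vertex performs the division with remainder
$$x_t(v)+2r_{t-1}(v)-r_{t-2}(v)=2d_v\,q_t(v)+r_t(v),\qquad 0\le r_t(v)<2d_v. \tag{3}$$
An idle vertex sets $q_t(v)=r_t(v)=0$. The vertex then sends $q_t(v)$ chips to each neighbor.

This is a router. At an active vertex, the left side of (3) lies between $0$ and $x_t(v)+4d_v\le 2x_t(v)$, so $0\le d_vq_t(v)\le x_t(v)$.

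Put $\mathbf P=\mathbf P_{1/2}$, $y_t(v)=x_t(v)/d_v$ and $n_t(v)=r_t(v)/d_v\in[0,2)$. Define $\mathbf b_t$ by
$$2\mathbf q_t=\mathbf y_t-\nabla^2\mathbf n_t-\mathbf b_t .$$
At active vertices $b_t(v)=0$. At idle vertices $b_t(v)=y_t(v)+2n_{t-1}(v)-n_{t-2}(v)\in(-2,8)$. The update is $\mathbf y_{t+1}=\mathbf y_t-(\mathbf I-\mathbf Q)\mathbf q_t$, and $\mathbf I-\mathbf Q=2(\mathbf I-\mathbf P)$. This gives the noise propagation model
$$\mathbf y_{t+1}=\mathbf P\mathbf y_t+(\mathbf I-\mathbf P)\big(\nabla^2\mathbf n_t+\mathbf b_t\big). \tag{4}$$
The factor $\mathbf I-\mathbf P$ arises because unsent chips stay in place. It corresponds to the diagonal feedback of [1] with unit weights. The stored remainders supply the other two differences.

**Proposition 1.** *Let $\mathbf P=(\mathbf I+\mathbf Q)/2$ for any row-stochastic $\mathbf Q$, and let $\mathbf 0\le\mathbf n_t\le2\cdot\mathbf 1$ be arbitrary. If $\boldsymbol\eta_0=\mathbf 0$ and $\boldsymbol\eta_{t+1}=\mathbf P\boldsymbol\eta_t+(\mathbf I-\mathbf P)\nabla^2\mathbf n_t$, then $\|\boldsymbol\eta_t\|_\infty\le8$ for all $t$.*

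*Proof.* Collecting coefficients gives $\boldsymbol\eta_t=\sum_{k=1}^t\mathbf H_k\mathbf n_{t-k}$, where
$$\mathbf H_1=\tfrac12(\mathbf I-\mathbf Q),\qquad \mathbf H_2=-\tfrac14(\mathbf I-\mathbf Q)(3\mathbf I-\mathbf Q),\qquad \mathbf H_k=(\mathbf I-\mathbf P)^3\mathbf P^{k-3}\quad(k\ge3).$$
Since $\mathbf H_k\mathbf 1=\mathbf 0$, we may replace $\mathbf n_{t-k}$ by $\mathbf n_{t-k}-\mathbf 1$, which has norm at most $1$. By Lemma 1 with $\alpha=\frac12$ and the inequality $\binom k3\ge(k-2)^3/6$,
$$\sum_{k\ge1}\|\mathbf H_k\|_\infty\le1+2+\Big(1+\frac12+\frac1{\sqrt{10}}\Big)+\sqrt6\int_3^\infty s^{-3/2}\,ds<8. \qquad∎$$

**Theorem 1 (Constant error for the lazy walk).** *On every graph, the router (3) satisfies the following for all $v$ and $t$.*

*(a) From every initial configuration,*
$$-(8+10\sqrt t)\,d_v\le x_t(v)-\xi_t(v)\le28\,d_v .$$

*(b) From every $12$-dense initial configuration, $|x_t(v)-\xi_t(v)|\le8\,d_v$.*

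*Proof.* See Appendix B. ∎

Theorem 1 requires no bound on the degrees and no expansion or symmetry. A vertex uses $2\lceil\log_2(2d_v)\rceil$ bits of memory. On the hypercube, part (b) gives error $8\log_2N$, compared with $O(\log^{3/2}N)$ in [5].

### B. Error Feedback on General Markov Chains

In the simple walk no chip may stay in place, and the chain may be periodic. We therefore shape the error of each outgoing flow separately, and take differences with a lag.

**Assumption 1.** The transition matrix $\mathbf P$ has finitely many positive entries in each row and column. There is a positive vector $\boldsymbol\pi$ with $\mathbf P^\top\boldsymbol\pi=\boldsymbol\pi$ and $\pi_uP_{uv}\ge1$ whenever $P_{uv}>0$. There are $m\ge1$ and $\alpha\in(0,\frac12]$ with $[\mathbf P^m]_{vv}\ge\alpha$ for all $v$.

Every finite irreducible chain satisfies this assumption after its stationary distribution is rescaled. Let $d_v^-=|\{u:P_{uv}>0\}|$, and put
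$$\Gamma=17m/\alpha,\qquad \delta=\sup_v d_v^-/\pi_v .$$
Since $\pi_v=\sum_u\pi_uP_{uv}\ge d_v^-$, we have $\delta\le1$.

A vertex $u$ lists its possible destinations $v_1,\dots,v_k$, which may include $u$, and sets $c_j=\sum_{i\le j}P_{uv_i}$ for $0\le j\le k$. It is now called active if $x_t(u)\ge8\pi_u$. For each $j$ it computes
$$c_jx_t(u)+s^j_t=F^j_t+e^j_t,\qquad s^j_t=\begin{cases}3e^j_{t-m}-3e^j_{t-2m}+e^j_{t-3m}&\text{if active,}\\0&\text{if idle,}\end{cases} \tag{5}$$
with $F^j_t\in\mathbb Z$ and $e^j_t\in[0,1)$. It sends $F^j_t-F^{j-1}_t$ chips to $v_j$.

By induction $e^0_t=e^k_t=0$, so the flows sum to $x_t(u)$. They are nonnegative at an idle vertex because $c_j$ increases with $j$. They are nonnegative at an active vertex because $(c_j-c_{j-1})x_t(u)\ge8$, while $|s^j_t-s_t^{j-1}|\le7$. The memory is finite when the transition probabilities are rational.

**Proposition 2.** *On a normed space, let $\|\mathbf S\|\le1$ and $\mathbf S^m=\alpha\mathbf I+(1-\alpha)\mathbf R$, with $\|\mathbf R\|\le1$ and $0<\alpha\le\frac12$. If $\boldsymbol\eta_0=\mathbf 0$ and $\boldsymbol\eta_{t+1}=\mathbf S\boldsymbol\eta_t+\nabla_m^3\mathbf n_t$, then $\|\boldsymbol\eta_t\|\le\Gamma\sup_s\|\mathbf n_s\|$.*

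*Proof.* Put $\mathbf M=\mathbf S^m$. For $0\le i<m$ and $l\ge0$, the coefficient of $\mathbf n_{t-1-ml-i}$ in $\boldsymbol\eta_t$ is
$$\mathbf S^i\sum_{a=0}^{\min(l,3)}(-1)^a\binom3a\mathbf M^{l-a}.$$
Its norm is at most $1,4,7$ for $l=0,1,2$. For $l\ge3$ it equals $\mathbf S^i(\mathbf M-\mathbf I)^3\mathbf M^{l-3}$. By Lemma 1, its norm is then at most $\varphi(\alpha(l-2))$, where $\varphi(s)=\min\{8,\sqrt6\,s^{-3/2}\}$. The function $\varphi$ is nonincreasing, and $\int_0^\infty\varphi=6^{4/3}<11$. The total is at most $m(12+11/\alpha)\le\Gamma$. ∎

**Theorem 2 (Constant error for Markov chains).** *Under Assumption 1, the rule (5) satisfies the following for all $v$ and $t$.*

*(a) From every initial configuration, $x_t(v)-\xi_t(v)\le(2\Gamma+15)\pi_v$.*

*(b) If $\mathbf x_0\ge(\Gamma+8)\boldsymbol\pi$, then $|x_t(v)-\xi_t(v)|\le\Gamma\delta\pi_v$. If in addition $\mathcal V$ is finite, then $\|\mathbf x_t-\boldsymbol\xi_t\|_1\le\Gamma\sum_vd_v^-$.*

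*Proof.* See Appendix C. ∎

For a finite irreducible chain with $P_{vv}\ge\frac12$ and in-degrees at most $\Delta$, part (b) gives error $34\Delta\pi_v/\pi_{\min}$. Given a stationary background, this removes both the mixing time and the reversibility hypothesis from the bounds of [7], [8].

**Corollary 1 (Walks on graphs).** *Let $\mathcal G$ have degrees at most $\Delta$, where $\Delta\ge2$.*

*(a) For the simple walk, (5) gives a router that moves every chip in every step. Its excess is at most $(68\Delta+15)d_v$ from every configuration. Its error is at most $34\Delta d_v$ from $(34\Delta+8)$-dense configurations.*

*(b) For $0<\theta\le\frac12$, there is a router with error at most $272\,d_v\min\{1/\theta,\Delta\}$ from $B$-dense configurations, where $B$ depends only on $\theta$ and $\Delta$.*

*Proof.* For (a), take $\pi_v=d_v$, $m=2$ and $\alpha=1/\Delta$. For (b), take $\pi_v=d_v/\theta$, so that $\delta\pi_v\le2d_v$. Then use the better of $(m,\alpha)=(1,\theta)$ and $(2,1/(4\Delta))$. ∎

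The excess bound in (a) holds in the same model in which the rotor-router has excess $\Omega(\sqrt{\Delta t})$ [3].

## IV. Lower Bounds for Arbitrary Routers

This section shows that neither the dependence on the degree nor the background load is an artifact of the constructions. Both results allow unbounded memory.

### A. Dependence on the Degree

**Theorem 3 (Optimality in the degree).** *Let $\Delta\ge3$, $0\le\theta\le\frac12$ and $B\in\mathbb Z_{\ge0}$. Fix any port numbering of the $\Delta$-regular tree. If a router has error at most $C$ at all vertices and times from all $B$-dense configurations, then*
$$C\ge\frac{\Delta}{4(\theta+2/\Delta)} .$$

*Proof.* See Appendix D. ∎

With Corollary 1, this identifies the optimal error on sufficiently dense configurations as $\Theta(\Delta\min\{1/\theta,\Delta\})$. For the simple walk, it lies between $\Delta^2/8$ and $34\Delta^2$.

### B. Necessity of a Background Load

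**Lemma 2 (Confinement).** *Place $K\ge1$ chips at a vertex $u$ of a locally finite tree with no leaves, and fix a router. There is a random port numbering for which the set $W$ of vertices that ever hold a chip has the following properties. It is connected and contains $u$. It contains at most $K$ vertices at each distance from $u$. Its law is invariant under automorphisms fixing $u$.*

*Proof.* Root the tree at $u$ and run the router. The numbering at a vertex is irrelevant until that vertex first sends a chip. At that moment, attach the lowest port used to a uniformly random child, and assign the other ports uniformly at random. Number the ports of vertices that never send arbitrarily. Connectedness and invariance follow from the construction.

Suppose that $v$ has been visited by time $t$. Take a deepest vertex $w$ in the subtree of $v$ that has been visited by time $t$. It has not yet sent a chip, since otherwise one of its children would have been visited. Hence $w$ holds a chip at time $t$. Visited vertices at equal depth thus have disjoint subtrees that each contain a chip, so there are at most $K$ of them. ∎

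**Theorem 4 (Unbounded deficit without a background).** *There is an absolute constant $c>0$ with the following property. For every router and every $\theta\in[0,\frac12]$, there are arbitrarily large $t$ for which some tree of maximum degree four, with some port numbering and finitely many initial chips, has a vertex $o$ that never holds a chip although*
$$\xi_t(o)\ge c\sqrt t .$$

*Proof.* See Appendix E. ∎

Theorem 4 shows that the deficit bound in Theorem 1(a) has the right order in $t$. The proof places many piles whose chips never reach $o$, at distances chosen so that their expected contributions arrive together. Synchronizing small contributions through delays is the mechanism behind the counterexamples to $L^1$ maximal inequalities of Ornstein [14] and Tao [15].

## V. Applications

### A. Total Variation Discrepancy

**Corollary 2.** *For the lazy walk on any finite graph, from any initial configuration, the router (3) satisfies $\|\mathbf x_t-\boldsymbol\xi_t\|_1\le112\,|\mathcal E|$ for all $t$.*

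*Proof.* The entries of $\mathbf x_t-\boldsymbol\xi_t$ sum to zero, so its $\ell_1$ norm is twice the sum of its positive entries. By Theorem 1(a), this is at most $56\sum_vd_v$. ∎

No background is needed here. For the lazy walk, Corollary 2 improves the bound $O(|\mathcal E|\sqrt{t^*\log t^*})$ of [8] to $O(|\mathcal E|)$.

### B. Quantized Consensus

Let $\mathbf S$ be row-stochastic with diagonal entries at least $\frac12$, and let $\mathcal Q$ round down to multiples of $\kappa>0$. Let the nodes broadcast $\hat{\mathbf z}_t=\mathcal Q[\mathbf z_t+2\mathbf n_{t-1}-\mathbf n_{t-2}]$, store the remainder as $\mathbf n_t$, and update $\mathbf z_{t+1}=\mathbf z_t-(\mathbf I-\mathbf S)\hat{\mathbf z}_t$. Without the stored remainders, this is a recursion of the kind studied in [16].

Since $\hat{\mathbf z}_t=\mathbf z_t-\nabla^2\mathbf n_t$, Proposition 1, rescaled by $\kappa/2$, gives
$$\sup_t\|\mathbf z_t-\mathbf S^t\mathbf z_0\|_\infty\le4\kappa .$$
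The whole trajectory therefore stays within four quantizer steps of the unquantized one. This holds on every directed network, with no statistical assumption on the errors.

## VI. Conclusion

Local error feedback yields deterministic random walks with bounded excess on every graph of bounded degree. With a bounded reserve per vertex, it yields bounded two-sided error of optimal order in the degree. No router achieves the latter without a reserve.

Two questions are not addressed. Theorem 4 does not cover rules that also observe the ports through which chips arrive. The problem in [3] of characterizing the graphs on which the rotor-router itself has bounded error is also separate from ours.

## Appendix: Mathematical Proofs

### A. Proof of Lemma 1

Let $Z_1,\dots,Z_n\in\{0,1\}$ be independent with $\Pr[Z_i=0]=\alpha$, and put $\epsilon_i=(1-\alpha-Z_i)/\alpha$. Then
$$\mathbb E[\epsilon_i]=0,\qquad \mathbb E[\epsilon_i^2]=\frac{1-\alpha}\alpha,\qquad \mathbb E[\mathbf R^{Z_i}]=\mathbf M,\qquad \mathbb E[\epsilon_i\mathbf R^{Z_i}]=\mathbf I-\mathbf M .$$
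By independence, for every $k$-element set $A\subseteq\{1,\dots,n\}$,
$$(\mathbf I-\mathbf M)^k\mathbf M^{n-k}=\mathbb E\Big[\mathbf R^{Z_1+\dots+Z_n}\prod_{i\in A}\epsilon_i\Big].$$
We may therefore replace the product by its average $U$ over all such $A$. The norm is then at most $\mathbb E|U|\le(\mathbb E[U^2])^{1/2}$. Products over distinct sets are orthogonal, so $\mathbb E[U^2]=\big(\frac{1-\alpha}\alpha\big)^k\binom nk^{-1}$. ∎

### B. Proof of Theorem 1

By reversibility, $\xi_t(v)/d_v=[\mathbf P^t\mathbf y_0](v)$. By (4),
$$\mathbf y_t-\mathbf P^t\mathbf y_0=\boldsymbol\eta_t+\boldsymbol\zeta_t,$$
where $\boldsymbol\eta_t$ is as in Proposition 1, $\boldsymbol\zeta_0=\mathbf 0$, and
$$\boldsymbol\zeta_{t+1}=\mathbf P\boldsymbol\zeta_t+(\mathbf I-\mathbf P)\mathbf b_t=\tfrac12(\boldsymbol\zeta_t+\mathbf b_t)+\tfrac12\mathbf Q(\boldsymbol\zeta_t-\mathbf b_t). \tag{6}$$

*Excess.* Suppose that $\boldsymbol\zeta_t\le20\cdot\mathbf 1$. At an active vertex, $\zeta_t(v)\pm b_t(v)=\zeta_t(v)\le20$. At an idle vertex, $\mathbf P^t\mathbf y_0\ge\mathbf 0$ gives $\zeta_t(v)\le y_t(v)-\eta_t(v)\le12$. Since $|b_t(v)|\le8$, again $\zeta_t(v)\pm b_t(v)\le20$. By (6), $\boldsymbol\zeta_{t+1}\le20\cdot\mathbf 1$. Induction and Proposition 1 give the upper bound in (a).

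*Deficit.* We have $\boldsymbol\zeta_t=\sum_{n=1}^t(\mathbf I-\mathbf P)\mathbf P^{n-1}(\mathbf b_{t-n}-3\cdot\mathbf 1)$ and $\|\mathbf b_s-3\cdot\mathbf 1\|_\infty\le5$. Lemma 1 with $k=1$ gives $\|\boldsymbol\zeta_t\|_\infty\le5\sum_{n\le t}n^{-1/2}\le10\sqrt t$.

*Dense configurations.* Here $\mathbf P^t\mathbf y_0\ge12\cdot\mathbf 1$. If no vertex is idle before step $t$, then $\boldsymbol\zeta_t=\mathbf 0$. Hence $\mathbf y_t\ge4\cdot\mathbf 1$, and no vertex is idle in step $t$. By induction $\boldsymbol\zeta_t=\mathbf 0$ for all $t$, which proves (b). ∎

### C. Proof of Theorem 2

For a vertex $u$ with destination $v=v_j$, put $\epsilon_t(u,v)=e_t^{j-1}-e_t^j\in(-1,1)$. By (5), the flow from $u$ to $v$ in step $t$ is
$$P_{uv}x_t(u)+\nabla_m^3\epsilon_t(u,v)+\beta_t(u,v).$$
Here $\beta_t(u,v)=0$ if $u$ is active. If $u$ is idle, then $\beta_t(u,v)=\epsilon_t(u,v)-\nabla^3_m\epsilon_t(u,v)$, which has modulus at most $7$.

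Let $S_{vu}=\pi_uP_{uv}/\pi_v$ and $n_t(v)=\sum_u\epsilon_t(u,v)/\pi_v$, where sums run over $u$ with $P_{uv}>0$. Summing the flows into $v$ and subtracting (1) gives
$$x_t(v)-\xi_t(v)=\pi_v\big(\eta_t(v)+\zeta_t(v)\big),$$
where $\boldsymbol\eta_t$ obeys the recursion of Proposition 2, $\boldsymbol\zeta_0=\mathbf 0$, and
$$\zeta_{t+1}(v)=\sum_uS_{vu}\Big[\zeta_t(u)+\frac{\beta_t(u,v)}{\pi_uP_{uv}}\Big]. \tag{7}$$

The matrix $\mathbf S$ is row-stochastic, $\boldsymbol\pi^\top\mathbf S=\boldsymbol\pi^\top$, and $[\mathbf S^m]_{vv}=[\mathbf P^m]_{vv}\ge\alpha$. Thus $\mathbf R=(\mathbf S^m-\alpha\mathbf I)/(1-\alpha)$ is also row-stochastic and preserves $\boldsymbol\pi$. Both are contractions for $\|\cdot\|_\infty$ and for the norm $\sum_v\pi_v|f(v)|$. Since $\pi_v|n_t(v)|\le d_v^-$, Proposition 2 gives
$$\|\boldsymbol\eta_t\|_\infty\le\Gamma\delta\le\Gamma,\qquad\sum_v\pi_v|\eta_t(v)|\le\Gamma\sum_vd_v^-. \tag{8}$$

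If $u$ is idle, then $\zeta_t(u)\le x_t(u)/\pi_u-\eta_t(u)\le8+\Gamma$, so the bracket in (7) is at most $\Gamma+15$. If $u$ is active, the bracket equals $\zeta_t(u)$. By induction, $\zeta_t(v)\le\Gamma+15$ for all $t$ and $v$, which proves (a).

In (b), $\boldsymbol\xi_t\ge(\Gamma+8)\boldsymbol\pi$ for all $t$. If no vertex is idle before step $t$, then $\boldsymbol\zeta_t=\mathbf 0$, and (8) gives $\mathbf x_t\ge8\boldsymbol\pi$. Hence no vertex is ever idle, and (b) follows from (8). ∎

### D. Proof of Theorem 3

Root the tree at $o$, fix $R\ge1$, and put $p=(1-\theta)/\Delta\le\frac13$. Consider configurations with $B\Delta$ chips everywhere and extra chips at depth $R$ only. A vertex at depth $R-k$ is said to have *height* $k$. Let $X_v$ be the number of extra chips in the subtree of $v$. For $v\ne o$ of height $k$, let $g_v$ be the number of chips that $v$ sends to its parent in step $k$.

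A load at time $t$ depends only on the initial configuration within distance $t$. Hence $g_v$ depends only on the extra chips in the subtree of $v$. For $u$ of height $k+1$, the loads of $u$ before time $k+1$ do not depend on the extra chips, and
$$x_{k+1}(u)=a_u+\sum_{v\text{ child of }u}g_v,\qquad \xi_{k+1}(u)=B\Delta+p^{k+1}X_u, \tag{9}$$
with $a_u$ independent of the extra chips. In particular, for $u\neq o$, the values $g_v$ of the children determine $g_u$. Applying the error bound to (9), with no extra chips below the siblings of $v$, gives a constant $a'_v$ such that
$$|g_v-p^{k+1}X_v-a'_v|\le C \tag{10}$$
for every placement of extra chips in the subtree of $v$.

Define $w_0=\frac12$ and $w_k=\frac12+p(\Delta-2)w_{k-1}$. We claim that each $v\neq o$ of height $k$ has two placements in its subtree with the same $g_v$, such that $p^{k+1}X_v$ is larger in the second by at least $w_k$.

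We use induction on $k$. If $k\ge1$, give $\Delta-2$ children of $v$ their first placements, and put $n\in\{0,\dots,L\}$ extra chips on a fixed depth-$R$ vertex in the subtree of the remaining child. If $k=0$, put the $n$ chips on $v$ itself.

By (10), $g_v$ takes at most $p^{k+1}L+2C+1$ values as $n$ varies. Some value is therefore taken at least $(L+1)/(p^{k+1}L+2C+1)$ times, a quantity that tends to $p^{-k-1}$ as $L\to\infty$. For large $L$, there are thus $n<n'$ with the same $g_v$ and
$$p^{k+1}(n'-n)\ge1-p^{k+1}-o(1)\ge\tfrac12 .$$
This settles $k=0$. For $k\ge1$, take the placement with $n'$ and switch the $\Delta-2$ children to their second placements. This leaves $g_v$ unchanged and raises $p^{k+1}X_v$ by at least $p(\Delta-2)w_{k-1}$, proving the claim.

Apply the claim to all $\Delta$ children of $o$. By (9), we obtain two configurations with the same $x_R(o)$ whose values of $\xi_R(o)$ differ by at least $\Delta w_{R-1}$. Hence $2C\ge\Delta w_{R-1}$. Finally, as $R\to\infty$,
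$$w_{R-1}\to\frac1{2(1-p(\Delta-2))}=\frac1{2(\theta+2p)}\ge\frac1{2(\theta+2/\Delta)}. \qquad∎$$

### E. Proof of Theorem 4

**Step 1: The tree.** Let $h_0,h_1,\dots$ be positive integers, to be chosen below. Each vertex has a *type* $(j,i)$, with $j\ge0$ and *level* $0\le i\le h_j$. Grow a tree from a vertex $o$ of type $(0,0)$ so that:

- A vertex of type $(j,0)$ has two neighbors of type $(j+1,0)$, one of type $(j,1)$ and, if $j\ge1$, one of type $(j-1,0)$.
- A vertex of type $(j,i)$ with $i\ge1$ has three neighbors of type $(j,i-1)$ and, if $i<h_j$, one of type $(j,i+1)$.

All degrees are three or four. A vertex $u$ of type $(j,h_j)$ is called a *peak*, and we write $h(u)=h_j$. Peaks and $o$ have degree three.

With any vertex as root, subtrees of siblings of equal type are isomorphic. Consequently, endpoints of nonbacktracking paths from $u$ with the same type sequence lie in one orbit of the automorphisms fixing $u$.

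**Step 2: Synchronizing the peaks.** The type of the $\mathbf P_\theta$-walk from $o$ is a Markov chain. Let $\tau_j$ be its hitting time of $(j,0)$. The increments $\tau_{j+1}-\tau_j$ are independent by the strong Markov property.

The function $\Phi(j,i)=j-i/2$ changes by at most $1$ per step. Its expected change is at least $(1-\theta)/8\ge1/16$ at every type. Also, $\Phi\le j$ before time $\tau_{j+1}$. Azuma's inequality therefore gives
$$\Pr[\tau_{j+1}-\tau_j>n]\le e^{-n/2048},$$
whatever the $h_j$ are.

Put $a=(1-\theta)/4$. Consider an auxiliary walk on $\mathbb Z$ that moves up with probability $3a$, moves down with probability $a$, and otherwise stays. Its time to rise by one has mean $\lambda=1/(2a)\in[2,4]$ and, by the same argument, a uniform exponential tail. Let $C_0$ be an absolute positive integer that bounds the mean and variance of this time and of every $\tau_{j+1}-\tau_j$.

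Fix a large integer $J$ and put $T=C_0J+8$. The mean $\mu_j=\mathbb E[\tau_j]\le C_0j$ depends only on $h_0,\dots,h_{j-1}$. We may thus define recursively
$$h_j=\lfloor(T-\mu_j)/\lambda\rfloor\in[2,T]\qquad(0\le j<J),$$
and set $h_j=1$ for $j\ge J$. Then $\mu_j+1+\lambda(h_j-1)\in[T-7,T]$ for $j<J$. Let $\ell=\sqrt{3C_0T}$, and let $I$ be the set of integers in $[T-2\ell-7,\,T+2\ell]$. We claim that, for $j<J$,
$$\Pr\big[\text{the walk has type }(j,h_j)\text{ at some time in }I\big]\ge\tfrac1{36}\,3^{1-h_j}. \tag{11}$$

By Chebyshev's inequality, $|\tau_j-\mu_j|\le\ell$ with probability at least $\frac23$. The next step goes to $(j,1)$ with probability at least $\frac18$.

At levels $1,\dots,h_j-1$, the level rises with probability $a$ and falls with probability $3a$. A level path from $1$ that avoids $0$ and ends on first reaching $h_j$ has $h_j-1$ more rises than falls. Its probability is therefore $3^{1-h_j}$ times its probability under the auxiliary walk. The auxiliary walk from $1$ hits $0$ with probability $\frac13$. By Chebyshev's inequality, its hitting time of $h_j$ differs from $\lambda(h_j-1)$ by more than $\ell$ with probability at most $\frac13$. The product $\frac23\cdot\frac18\cdot3^{1-h_j}\cdot\frac13$ gives (11).

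**Step 3: Selecting piles that do not interact.** Call a peak a *candidate* if its type has $j<J$ and its distance from $o$ is at most $\max I$. There are finitely many candidates. For each candidate $u$, apply Lemma 2 to a single pile of $K_u=3^{h(u)-2}$ chips at $u$, and let $W_u$ be the resulting visited set. If the orbit of a vertex $w$ under automorphisms fixing $u$ has at least $L$ elements, then Lemma 2 gives
$$\Pr[w\in W_u]\le K_u/L. \tag{12}$$

A vertex has at most one neighbor of higher level. Hence a nonbacktracking path that starts to descend must continue descending until level $0$. In particular, the path from a peak $u$ to $o$ begins with $h(u)$ descents. Let $g(u)$ be the level-$0$ vertex so reached. Let $\mathcal B_u$ be the component containing $u$ after $g(u)$ is deleted, so that $o\notin\mathcal B_u$.

*Keep* a candidate $u$ if $g(u)\notin W_u$, and if $g(u)\notin W_{u'}$ for every candidate $u'$ with $g(u)\in\mathcal B_{u'}$.

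There are $3^{h(u)}$ descending paths from $u$ to level $0$, so (12) gives $\Pr[g(u)\in W_u]\le\frac19$. Next, list the peaks $u'$ with $g(u)\in\mathcal B_{u'}$ as $u_1,u_2,\dots$, in increasing distance of $g(u')$ from $g(u)$. Each corresponds to one excursion above level $0$ of the path from $o$ to $g(u)$.

The path from $u_k$ to $g(u)$ begins with $h(u_k)$ descents, each with three choices of the same type. It then makes the $k-1$ excursions belonging to $u_{k-1},\dots,u_1$. The first descent in each of these has two nonbacktracking choices of the same type. The orbit of $g(u)$ about $u_k$ thus has at least $3^{h(u_k)}2^{k-1}$ elements. By (12),
$$\Pr[u\text{ is kept}]\ge1-\frac19-\frac19\sum_{k\ge1}2^{1-k}=\frac23. \tag{13}$$

If $u$ is kept, then $W_u\subseteq\mathcal B_u$ by connectedness. For distinct kept peaks, $\mathcal B_u$ and $\mathcal B_{u'}$ are distinct full subtrees of the tree rooted at $o$, so they are disjoint or strictly nested. Suppose that $\mathcal B_u\subsetneq\mathcal B_{u'}$. Then $g(u)\in\mathcal B_{u'}$. Moreover $u'\notin\mathcal B_u$, because the ascent from $g(u')$ to $u'$ meets no further level-$0$ vertex. The connected set $W_{u'}$ contains $u'$ and avoids $g(u)$, so it misses $\mathcal B_u$. In all cases, the sets $W_u$ of kept peaks are pairwise disjoint and avoid $o$.

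Now place $K_u$ chips at every kept peak. On $W_u$ use the port numbering from the run of $u$, and elsewhere use any numbering. An empty vertex sends nothing. By induction on time, the joint run agrees on each $W_u$ with the run of $u$ alone, and all other vertices stay empty. Hence $o$ never holds a chip.

**Step 4: The expected load.** Since $d_u=d_o$ for every peak, reversibility gives $\xi_t(o)=\sum_{u\text{ kept}}K_u[\mathbf P_\theta^t]_{ou}$. Averaging over the random selection and using (11) and (13),
$$\mathbb E\Big[\sum_{t\in I}\xi_t(o)\Big]\ge\frac23\sum_{j<J}3^{h_j-2}\cdot\frac{3^{1-h_j}}{36}=\frac J{162}.$$
Some outcome and some $t\in I$ therefore satisfy $\xi_t(o)\ge J/(162|I|)$. For large $J$, we have $I\subseteq[T/2,2T]$, $T=\Theta(J)$ and $|I|=O(\sqrt J)$, with absolute constants. Hence $\xi_t(o)\ge c\sqrt t$, and $t\to\infty$ as $J\to\infty$. ∎
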